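# Ancestor Loops as Memory: When Preprocessing Can Replace Caching in One-pass Tableaux for PDL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-pass tableau procedure of Abate, Goré and Widmann for propositional dynamic logic (PDL) remembers only its current branch and has a double-exponential time bound. We determine when a polynomial-time translation of the input makes it single-exponential without any cache. We assume that rules are selected in polynomial time without consulting the list of ancestors, and that children are evaluated lazily. Then some satisfiability-preserving translation makes the procedure single-exponential on every satisfiable input. A translation that does so on every unsatisfiable input exists iff PSPACE = EXPTIME. This barrier disappears when models must obey one fairness condition: after a polynomial-time translation, the corresponding cache-free search decides any EXPTIME language, including PDL-satisfiability, in single-exponential time on all inputs. The translations encode Turing machines and are not meant to be practical.

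## 1 Introduction

Propositional dynamic logic (PDL) is the modal logic of regular programs, and its satisfiability problem is EXPTIME-complete [8,18]. Tableau procedures for it come in two kinds. Some keep a table of nodes from many branches and run in exponential time. Others keep only the current branch and have double-exponential bounds. We ask whether the table is really needed if the input may first be rewritten in polynomial time.

Abate, Goré and Widmann [1] gave a procedure of the second kind for full PDL, following Baader [4] and Schwendimann [22]. It explores a tree depth-first and stops a branch when an ancestor would be repeated. Whether such a loop leaves an eventuality unfulfilled is settled on the way back. They proposed global caching as a route to optimality.

That route has since been followed. Donini and Massacci [6] and Goré and Nguyen [9] obtain optimal tableaux for description logic by caching. Goré and Widmann [10] and Nguyen and Szałas [15] do so for PDL, and Hausmann, Schröder and Egger [11] for the alternation-free μ-calculus. All these procedures reuse work across branches, so they do not tell us what ancestor loops can achieve alone.

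Pitassi and Santhanam [17] compare propositional proof systems by *effective simulations*, in which the formula may be translated first. In this sense both clause learning [12] and regular resolution [5] simulate general resolution. We know of no such result for tableaux with ancestor loops. Ruzzo's work [20] suggests that there should be none, since alternating polynomial space with computation trees of exponential size gives only PSPACE.

There is also evidence the other way. Reif [19] and Anderson and Mayr [3] showed that depth-first orders and greedy paths are P-complete to compute, by storing gate values as visited vertices. But these results concern the route that a search takes. The verdict of a sound and complete tableau procedure is independent of its route, and it is the verdict that we must control.

Here we settle the question for the calculus of [1], for rule selection that takes polynomial time and does not consult the list of ancestors. Our results and their limitations are as follows.

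**Satisfiable inputs:** after a polynomial-time translation from PDL to PDL, the procedure of [1], evaluated lazily, takes single-exponential time on satisfiable inputs. With a step counter it thus becomes an EXPTIME decision procedure with no cache.

**Unsatisfiable inputs:** the same can be achieved for unsatisfiable inputs iff PSPACE = EXPTIME.

**Necessary ingredients:** unless PSPACE = EXPTIME, the result for satisfiable inputs fails if the tableau is fully expanded. It also fails if the translation produces no eventualities.

**Fairness:** suppose that every infinite path of a model must use a distinguished program infinitely often. For eventuality-free formulae this needs only a change to the loop test. After translation, the resulting cache-free search decides PDL-satisfiability in single-exponential time on *all* inputs.

**On-the-fly behaviour:** both positive results hold instance by instance. The number of nodes is polynomial in the input length and in the time that any chosen EXPTIME procedure, such as that of [10], spends on the original input.

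**Practicality:** the translations encode a Turing machine, and preserve satisfiability but not models. They measure the power of the method and are not proposed for implementation.

## 2 Syntax, Semantics and One-pass Tableaux

Formulae, always in negation normal form, and programs are given by

$$\varphi ::= p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle\alpha\rangle\varphi\mid[\alpha]\varphi,\qquad \alpha::=a\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\varphi?$$

They have their usual meaning in models $(W,R,V)$. We write ${\sim}\varphi$ for the negation normal form of $\neg\varphi$. Both $;$ and $\cup$ associate to the right. An *eventuality* is a formula $\langle\alpha^*\rangle\varphi$.

We now recall the calculus of [1]. A node has a formula set $\Gamma$, three local histories Nx, BD and BB, and an ancestor list HCr. Its *label* is $(\Gamma,\mathrm{Nx},\mathrm{BD},\mathrm{BB})$. The rule (id) ends a branch at a node containing some $p$ and $\neg p$. The **α**-rules and **β**-rules replace a principal formula as in Table 1.

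*Table 1. Decomposition rules.*

| **α**-formula | only child | **β**-formula | left child | right child |
|---|---|---|---|---|
| $\varphi\wedge\psi$ | $\varphi,\ \psi$ | $\varphi\vee\psi$ | $\varphi$ | $\psi$ |
| $[\alpha\cup\beta]\varphi$ | $[\alpha]\varphi,\ [\beta]\varphi$ | $[\psi?]\varphi$ | ${\sim}\psi$ | $\varphi$ |
| $[\alpha;\beta]\varphi$ | $[\alpha][\beta]\varphi$ | $\langle\alpha\cup\beta\rangle\varphi$ | $\langle\alpha\rangle\varphi$ | $\langle\beta\rangle\varphi$ |
| $[\alpha^*]\varphi$ | $\varphi,\ [\alpha][\alpha^*]\varphi$ | $\langle\alpha^*\rangle\varphi$ | $\varphi$ | $\langle\alpha\rangle\langle\alpha^*\rangle\varphi$ |
| $\langle\alpha;\beta\rangle\varphi$ | $\langle\alpha\rangle\langle\beta\rangle\varphi$ | | | |
| $\langle\psi?\rangle\varphi$ | $\varphi,\ \psi$ | | | |

The *reduct* of a principal diamond in a child is the first formula listed for that child. If the reduct is a diamond with a non-atomic program, Nx forces it to be decomposed next. The histories BD and BB prevent endless unfolding of stars at one world: a repeated diamond ends the branch in a "barred" leaf, and a repeated box is dropped. Beyond this, we use only that the label of a node and the rule applied to it determine the labels of its children.

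A *state* is a node without a clash that contains only literals and modal formulae with atomic programs. Each $\langle a\rangle\varphi$ in a state determines the pair

$$\big(\varphi,\ \{\varphi\}\cup\{\psi\mid[a]\psi\in\Gamma\}\big).$$

If this pair is not in HCr, the diamond gets a *successor*. This is a child with the displayed formula set and with the pair appended to HCr. It is called a *core-node* with *core-formula* $\varphi$. Its BD and BB are empty, and Nx treats $\varphi$ as a reduct.

The *level* of a node is the length of its HCr. If the pair is already the $j$-th entry of HCr, the diamond is *blocked*. Its *virtual successor* is then the core-node of level $j$ on the branch, which has the label that the child would have had.

**Definition 2.1.** An *obligation* of a node is a pair $(\psi,\chi)$ where $\chi$ is an eventuality and $\psi=\langle\alpha_1\rangle\cdots\langle\alpha_k\rangle\chi\in\Gamma$ for some $k\ge0$.

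- At an **α**- or **β**-node, the left child *fulfils* the obligation if $\psi=\chi$ is principal. To every child that does not fulfil it, the obligation *passes* as $(\psi',\chi)$. Here $\psi'$ is the reduct if $\psi$ is principal, and is $\psi$ otherwise.
- At a state we have $\psi=\langle a\rangle\psi'$, and the obligation passes as $(\psi',\chi)$ to the possibly virtual successor of $\psi$.

Every node is either *open* or *failed*, where "failed" covers the statuses unsat and barred of [1]. Every obligation of an open node has a *value*, which is its uev-entry in [1] with $0$ written for "undefined". The other entries of uev never affect a status. In these terms, the rules of [1] compute the following.

- Leaves produced by (id) and barred leaves fail.
- An **α**- or **β**-node is open iff some child is open. Each open child contributes $0$ to an obligation that it fulfils, and otherwise contributes the value of the obligation passed to it. The value is the least contribution.
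- A state $x$ is open iff all its children are open and no obligation passed to a child has a value there that exceeds the level of $x$. An obligation of $x$ takes its value from the child to which it passes. If its diamond is blocked, its value is the level of the virtual successor.

Let $\mathrm{cl}(\phi)$ be the set of formulae obtainable from $\phi$ by the rules. Its size is polynomial in $|\phi|$. We call $\phi$ *eventuality-free* if $\mathrm{cl}(\phi)$ contains no eventuality.

**Theorem 2.2** ([1]). *Every tableau for $\phi$ is finite, and the root of an expanded tableau is open iff $\phi$ is satisfiable.*

Throughout, we fix an arbitrary *strategy*. This is a polynomial-time function that selects the rule and the principal formula from the label alone, and selects (id) whenever it applies.

**Definition 2.3.** The *full search* visits the whole expanded tableau, depth-first and from left to right. The *lazy search* makes two omissions:

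1. It skips the right child of a **β**-node if the left child is open and contributes $0$ to every obligation.
2. It treats the diamonds of a state in a fixed order, and stops as soon as one makes the state fail.

Neither omission can change a status or a value, so the two searches agree on the nodes that both visit. We take the order to put $\langle a_0\rangle$-formulae before $\langle a_1\rangle$-formulae, for two atomic programs $a_0,a_1$ used below.

**Definition 2.4.** Fix a further atomic program $b$. A model is *fair* if every infinite path $w_0\,R_{c_0}\,w_1\,R_{c_1}\cdots$ has $c_i=b$ infinitely often.

The *loop* of a blocked diamond consists of the branch from its virtual successor down to its state, followed by the diamond itself. A *$b$-step* is a move from a state to the possibly virtual successor of a $\langle b\rangle$-formula. For eventuality-free formulae, the *fair search* is the lazy search with one change: a blocked diamond makes its state fail if its loop contains no $b$-step.

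Over the programs $a_0,a_1,b$, fairness is expressed by $[(a_0\cup a_1\cup b)^*]\neg\Delta(a_0\cup a_1)$ in Streett's PDL with repeat [23]. The fair search passes just one bit from child to parent. It is the usual evaluation of a first-cycle game [2,7], and its correctness is routine.

**Proposition 2.5.** *The fair search marks the root for an eventuality-free $\phi$ open iff $\phi$ is true at some world of a fair model.*

All remaining proofs are in the appendix.

## 3 An Overview of the Constructions

A branch can be exponentially long, so it has room for all gate values of an exponentially large circuit. Visiting a core-node writes to this memory. Trying to visit it again reads from the memory, since the attempt is blocked iff the node is present.

The difficulty is that a node does not know why it was entered. The choices that serve for reading are also available at the time of writing, and they lead to branches that record false values. The search must avoid these branches, and they must not make the formula satisfiable when the circuit outputs $0$.

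For PDL we use a single eventuality. While it is pending, the lazy search takes the left alternative unless that is blocked, and so follows a greedy path. As in [3,19], this path evaluates the circuit. To control the verdict, the path also visits one *claim* per gate, and each claim demands worlds for the earlier claims that justify it. A false claim is unsatisfiable. On the greedy path, however, all these demands are blocked and cost nothing. A claim with two possible justifications is placed on a cycle of length two, so that the point of entry determines which justification the search tries.

For fair models we store a bit in the *time* at which a node is visited. The branch is divided into rounds by $b$-steps, so a loop succeeds iff it returns to an earlier round. For each gate $i$ and each later gate $h$ there are two nodes, one for each truth value. Round $i$ visits the correct one, and round $h$ first visits the other. For the rest of round $h$ both are on the branch, and a loop to either tells us whether it is the correct one. Every side trip then has constant size, whatever the final answer.

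The lower bound comes from the fact that failure in PDL is independent of the ancestors. A failed node can be refuted from its topmost failed descendants by reachability tests. At most one of these descendants holds half of the subtree, so a recursion of logarithmic depth suffices. This adapts the familiar halving argument for tree-size bounded computations [20] to trees with loops.

## 4 Exponential Time on a Single Branch

Let $\mathcal M$ be a deterministic one-tape Turing machine that halts on every input $u$ after $\tau(u)$ steps, where $1\le\tau(u)\le2^{e(|u|)}$ for a polynomial $e$.

### 4.1 The Translations

**Circuits.** A *circuit* has gates $1,\dots,N$. Each gate is a constant or the NAND of two distinct earlier gates. Gate $i$ has value $\nu_i$, and the output is $\nu_N$.

For $0\le t\le e(|u|)$, the standard computation-table construction [13,16] gives circuits $C_t^+$ and $C_t^-$ with $O(4^t)$ gates. They output $1$ iff $\mathcal M$ accepts, respectively rejects, $u$ within $2^t$ steps. Their sizes, and the description of any gate given by its index, are computable in time polynomial in $|u|$.

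**From graphs to programs.** We shall turn these circuits into graphs whose vertices are coded by $m$ bits, with $m$ polynomial in $|u|$. The successor functions and vertex types will be computable in polynomial time. Hence we can construct in polynomial time a network of NAND gates that computes them from the code of a vertex.

Take atoms $p_1,\dots,p_m$ for the inputs of this network, and a fresh atom for each of its gates. Let $\Lambda_v$ be the set of $m$ literals that spells out the code of $v$. Let $\gamma$ be the sequential composition, in topological order, of the programs

$$(z_1?;z_2?;\neg z?)\ \cup\ (z_1?;\neg z_2?;z?)\ \cup\ (\neg z_1?;z?)$$

for the gates $z=\mathrm{NAND}(z_1,z_2)$ of the network.

Let $c$ be an atomic program and $f$ a successor function whose output bits have the atoms $f_1,\dots,f_m$. Then $\mathrm{put}(c,f)$ is the sequential composition, for $i=1,\dots,m$, of

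$$\big(f_i?;([c]p_i)?\big)\ \cup\ \big(\neg f_i?;([c]\neg p_i)?\big).$$

**Lemma 4.1.** *Suppose that a node has principal formula $\langle\gamma\rangle\psi$ and that its literals over the atoms of the network are $\Lambda_v$. Then exactly one branch survives the decomposition of $\gamma$, and it acquires the correct gate literals. On that branch, a later decomposition of $\mathrm{put}(c,f)$ also has exactly one surviving branch, which acquires $[c]\lambda$ for all $\lambda\in\Lambda_{f(v)}$. Every other alternative fails within $O(1)$ nodes.*

*Likewise, if $\gamma$ and $\mathrm{put}(c,f)$ can be executed at a world satisfying $\Lambda_v$, then all $c$-successors of that world satisfy $\Lambda_{f(v)}$.*

**The translation for PDL.** Here every vertex $v$ has a left successor $l(v)$, a right successor $r(v)$ and a *side* successor $s(v)$. The graph of a circuit has start vertex $S_1$ and two exits, $\mathrm{exit}_0$ and $\mathrm{exit}_1$. It is defined in Table 2, which uses the abbreviations

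$$W^1_{i,h}=P_{i,h},\quad W^0_{i,h}=Y_{i,h}\quad(i<h\le N),\qquad W^c_{i,N+1}=S_{i+1}\quad(i<N),\qquad W^c_{N,N+1}=\mathrm{exit}_c.$$

*Table 2. The graph for PDL. A blank entry means $r(v)=l(v)$ or $s(v)=v$.*

| case | $v$ | $l(v)$ | $r(v)$ | $s(v)$ |
|---|---|---|---|---|
| $1\le i<h\le N$ | $X_{i,h}$ | $Y_{i,h}$ | $W^0_{i,h+1}$ | |
| | $Y_{i,h}$ | $X_{i,h}$ | $W^1_{i,h+1}$ | |
| $i<h$, and $i$ is not an input of $h$ | $P_{i,h}$ | $X_{i,h}$ | | |
| gate $i$ is the constant $c$ | $S_i$ | $K_i^c$ | | |
| | $K_i^c$ | $W^c_{i,i+1}$ | | |
| | $K_i^{1-c}$ | $K_i^{1-c}$ | | |
| gate $i$ is the NAND of $j$ and $k$ | $S_i$ | $P_{j,i}$ | $T_i$ | |
| | $T_i$ | $P_{k,i}$ | $K_i^0$ | |
| | $P_{j,i}$ | $X_{j,i}$ | $K_i^1$ | |
| | $P_{k,i}$ | $X_{k,i}$ | $L_i$ | |
| | $K_i^1$ | $L_i$ | $J_i'$ | |
| | $L_i$ | $K_i^1$ | $J_i$ | |
| | $J_i$ | $W^1_{i,i+1}$ | | $K_j^0$ |
| | $J_i'$ | $W^1_{i,i+1}$ | | $K_k^0$ |
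| | $K_i^0$ | $I_i$ | | $K_j^1$ |
| | $I_i$ | $W^0_{i,i+1}$ | | $K_k^1$ |

The vertex $K_i^c$ is the claim that $\nu_i=c$. The vertex $P_{i,h}$ will be on the branch at the start of the work on gate $h$ iff $\nu_i=1$.

Take disjoint copies of this graph for $C_0^+,\dots,C^+_{e(|u|)}$. Every $\mathrm{exit}_1$ is a common vertex *yes*. Every $\mathrm{exit}_0$ is the start of the next copy, except that the last is a vertex *no*. The vertices *yes* and *no* are their own successors. Let $v_0$ be the start of the first copy, and choose the codes so that $p_1$ holds only for *yes*. We define

$$\begin{aligned}
\pi&:=\gamma;\ \mathrm{put}(b,s);\ \big(\mathrm{put}(a,l)\cup\mathrm{put}(a,r)\big);\ a, & E&:=\langle\pi^*\rangle p_1,\\
\phi_u&:=\langle a\rangle E\wedge[a]B\wedge\bigwedge_{\lambda\in\Lambda_{v_0}}[a]\lambda, & B&:=[(a\cup b)^*]\langle b\rangle E.
\end{aligned}$$

This formula is read over arbitrary models, so $b$ has no special status in it.

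**The translation for fair models.** Here every vertex is defined by an equation of one of three types:

$$v=l(v)\vee r(v),\qquad v=l(v)\wedge r(v),\qquad v=\langle b\rangle\, l(v).$$

In a longer right-hand side, each occurrence of a compound proper subterm is a new, unnamed vertex. We use two constants, $\mathrm{tt}=\langle b\rangle\mathrm{tt}$ and $\mathrm{ff}=\mathrm{ff}\vee\mathrm{ff}$.

Let $\sigma$ assign a term $\sigma(j,d)$ to each gate $j<i$ and bit $d$. If gate $i$ is the NAND of $j$ and $k$, put

$$F_i^1(\sigma):=\sigma(j,0)\vee\sigma(k,0),\qquad F_i^0(\sigma):=\sigma(j,1)\wedge\sigma(k,1).$$

If gate $i$ is a constant, $F_i^c(\sigma)$ is tt for $c=\nu_i$ and ff otherwise. We use two instances:

- the *reading term* $R_i^c$ is $F_i^c(\sigma)$ with $\sigma(j,d)=Z^d_{j,i}$;
- the *checking term* $G^c_{i,h}$ is $F_i^c(\sigma)$ with $\sigma(j,d)=Z^d_{j,i}\wedge Z^d_{j,h}$.

The graph of a circuit has start vertex $D_{1,2}$. Its equations, for $1\le i<h\le N$ and $c\in\{0,1\}$, are as follows, where $A_{h,h}$ abbreviates $D_{h,h+1}$:

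$$\begin{aligned}
A_{i,h}&=Z^0_{i,h}\wedge Z^1_{i,h},\\
D_{i,h}&=(R_i^0\wedge Z^0_{i,h})\vee(R_i^1\wedge Z^1_{i,h}),\\
Z^c_{i,h}&=D_{i,h+1}\wedge(G^c_{i,h}\vee A_{i+1,h}),\\
D_{i,N+1}&=\langle b\rangle A_{1,i+1},\\
D_{N,N+1}&=(R_N^0\wedge\mathrm{exit}_0)\vee(R_N^1\wedge\mathrm{exit}_1).
\end{aligned}$$

Take copies of this graph for $C_0^+,C_0^-,\dots,C^+_{e(|u|)},C^-_{e(|u|)}$, in that order, sharing only tt and ff. Let $\mathrm{exit}_1$ be tt for each $C_t^+$ and ff for each $C_t^-$. Every $\mathrm{exit}_0$ is the start of the next copy, except that the last is ff. Let $v_0$ be the start of the first copy.

Let the gate atoms *or*, *and* and *step* indicate the type of a vertex, and let $q$ be a fresh atom. We define

$$\begin{aligned}
\mathrm{go}(c,f)&:=\mathrm{put}(c,f);(\langle c\rangle q)?,\\
\delta&:=\big(\mathit{or}?;(\mathrm{go}(a_0,l)\cup\mathrm{go}(a_1,r))\big)\cup\big(\mathit{and}?;\mathrm{go}(a_0,l);\mathrm{go}(a_1,r)\big)\cup\big(\mathit{step}?;\mathrm{go}(b,l)\big),\\
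B'&:=[(a_0\cup a_1\cup b)^*]\langle\gamma;\delta\rangle q,\\
\psi_u&:=\langle b\rangle q\wedge[b]B'\wedge\bigwedge_{\lambda\in\Lambda_{v_0}}[b]\lambda.
\end{aligned}$$

In both graphs a vertex is specified by a circuit, a name, at most two gate indices and a bounded amount of further data. Its successors are found by arithmetic on the indices and by looking up a bounded number of gates. So $\phi_u$ and $\psi_u$ are computable from $u$ in polynomial time.

### 4.2 Simulation and Lower Bounds

**Theorem 4.2.** *The formula $\phi_u$ is satisfiable iff $\mathcal M$ accepts $u$. If $\mathcal M$ accepts $u$, the lazy search on $\phi_u$ visits $O(\tau(u)^4\,|\phi_u|)$ nodes.*

**Theorem 4.3.** *The formula $\psi_u$ is eventuality-free, and has a fair model iff $\mathcal M$ accepts $u$. For every $u$, the fair search on $\psi_u$ visits $O(\tau(u)^4\,|\psi_u|)$ nodes.*

**Theorem 4.4.** *Let $f$ be a polynomial-time reduction from a language $\mathcal L$ to PDL-satisfiability, and let $g$ be a polynomial. Each of the following implies $\mathcal L\in\mathrm{PSPACE}$:*

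1. *For every $u\notin\mathcal L$, the lazy search on $f(u)$ visits at most $2^{g(|u|)}$ nodes.*
2. *For every $u\in\mathcal L$, the full search on $f(u)$ visits at most $2^{g(|u|)}$ nodes.*
3. *For every $u\in\mathcal L$, the formula $f(u)$ is eventuality-free and the lazy search on it visits at most $2^{g(|u|)}$ nodes.*

*Conversely, for every language in PSPACE there are $f$ and $g$ that satisfy all three.*

Table 3 collects these results. No entry can exceed EXPTIME, since each node costs time polynomial in the formula and the length of its branch, and a search can be stopped when it exceeds its bound.

*Table 3. The languages with a polynomial-time reduction after which the search visits $2^{\mathrm{poly}}$ nodes.*

| search | on yes-instances | on no-instances | on all instances |
|---|---|---|---|
| full | PSPACE | PSPACE | PSPACE |
| lazy, eventuality-free | PSPACE | PSPACE | PSPACE |
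| lazy | EXPTIME | PSPACE | PSPACE |
| fair | EXPTIME | EXPTIME | EXPTIME |

Now let $\mathcal M$ implement an EXPTIME procedure for PDL-satisfiability. Since this problem is EXPTIME-complete, we obtain the following.

**Corollary 4.5.**

1. *A polynomial-time translation followed by the fair search decides PDL-satisfiability in EXPTIME.*
2. *So does a polynomial-time translation followed by the lazy search, if the search is stopped with the answer "unsatisfiable" when it exceeds a suitable exponential number of nodes.*
3. *There is a polynomial-time satisfiability-preserving translation from PDL to PDL after which the lazy search always finishes in exponential time iff PSPACE = EXPTIME.*

### 4.3 Worked Examples

Consider the circuit in which gates $1$ and $2$ are the constants $1$ and $0$, and gate $3$ is their NAND.

In the graph for PDL, the lazy search follows the path

$$\begin{aligned}
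&S_1,\ K_1^1,\ P_{1,2},\ X_{1,2},\ Y_{1,2},\ P_{1,3},\ X_{1,3},\ Y_{1,3},\\
&S_2,\ K_2^0,\ Y_{2,3},\ X_{2,3},\\
&S_3,\ T_3,\ P_{2,3},\ L_3,\ K_3^1,\ J_3',\ \mathrm{exit}_1.
\end{aligned}$$

At $S_3$ the move to $P_{1,3}$ is blocked, which reads $\nu_1=1$. At $T_3$ the move to $P_{2,3}$ is free, which reads $\nu_2=0$. The path therefore enters the cycle $\{K_3^1,L_3\}$ at $L_3$ and leaves it towards $J_3'$, whose side successor $K_2^0$ is already on the branch. The other way out, $J_3$, would demand the unsatisfiable claim $K_1^0$, but it is never tried.

In the graph for fair models, the named vertices on the main branch are

$$\begin{aligned}
\text{round 1: }&D_{1,2},\ Z^1_{1,2},\ D_{1,3},\ Z^1_{1,3},\ D_{1,4},\\
\text{round 2: }&A_{1,2},\ Z^0_{1,2},\ D_{2,3},\ Z^0_{2,3},\ D_{2,4},\\
\text{round 3: }&A_{1,3},\ Z^0_{1,3},\ A_{2,3},\ Z^1_{2,3},\ D_{3,4}.
\end{aligned}$$

At $D_{3,4}$, loops to $Z^1_{1,3}$ and $Z^0_{2,3}$ cross a $b$-step and succeed. Loops to $Z^0_{1,3}$ and $Z^1_{2,3}$ stay in round 3 and fail. Hence $R_3^0=Z^1_{1,3}\wedge Z^1_{2,3}$ fails, $R_3^1=Z^0_{1,3}\vee Z^0_{2,3}$ succeeds, and the search continues with $\mathrm{exit}_1$.

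## 5 Conclusion and Further Work

With polynomial-time preprocessing and lazy evaluation, ancestor loops can replace a cache on satisfiable PDL formulae. Under our assumptions on rule selection, they cannot do so on unsatisfiable ones unless PSPACE = EXPTIME. One fairness condition removes this asymmetry, so the obstacle is not the tree shape alone. It also depends on how PDL decides that a loop is bad.

Two questions remain. First, both graphs use $O(N^2)$ vertices for $N$ gates, and both are reached through a Turing machine. We do not know a direct translation for the fair search whose cost is nearly linear in the size of the cached graph of [10]. Second, we have not determined the effect of heuristics that inspect the ancestor list when selecting a rule.

## Appendix: Correctness, Simulation and Lower Bounds

A node of an expanded tableau is *live* if it and all its ancestors are open. Every live **α**- or **β**-node has a live child. All successors of a live state, virtual or not, are live.

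### Correctness

**Proof of Proposition 2.5.** The omissions do not change any status, so consider the expanded tableau with the modified loop test.

Suppose that the root is open. We use the model construction from the soundness proof of [1]. The worlds are the live states. Put $x\,R_c\,y$ if $y$ is reached, through live **α**- and **β**-nodes only, from the possibly virtual successor of a $\langle c\rangle$-formula of $x$. Attach to each state all formulae on its branch since the last core-node, or since the root if there is none. The two closure properties of live nodes give the local Hintikka conditions exactly as in [1]. The condition on eventualities is vacuous. So this frame carries a model of $\phi$.

If the model were unfair, the live nodes would admit an infinite walk without $b$-steps, along tree edges and edges to virtual successors. Let $y$ be a node of least depth that is visited infinitely often. The walk eventually stays in the subtree of $y$, and so returns to $y$ by a blocked diamond of some state $z$. To get from $y$ to $z$, it must traverse every tree edge between them. The loop of this diamond therefore has no $b$-step, although $z$ is open. This is a contradiction.

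Conversely, let $\phi$ hold somewhere in a fair model. The union of the $R_c$ with $c\ne b$ has no infinite path, so the worlds have ordinal ranks that decrease along its edges. The *rank* of a formula set satisfied in the model is the least rank of a world satisfying it.

We select nodes, starting with the root. At the root or a selected core-node, take a world $w$ of least rank that satisfies its formulae. Follow children satisfied at $w$ down to a state, and select this path and all children of the state. This is possible because the tableau is finite and has no barred leaves.

The possibly virtual successor of a $\langle c\rangle$-formula of that state is satisfied at a $c$-successor of $w$. So the rank strictly decreases from one selected core-node to the next, except at $b$-steps. Every loop of a selected state thus contains a $b$-step. By induction from the leaves, all selected nodes are open. ∎

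**Proof of Lemma 4.1.** The history Nx forces the programs to be decomposed from left to right without interruption. By induction on the gates, the node contains the correct literals for $z_1$ and $z_2$ when the program for $z$ is reached. Exactly one of the three alternatives agrees with these literals, and it adds the correct literal for $z$. Each of the others produces a clash within its first two tests, and then (id) is applied.

In each factor of $\mathrm{put}(c,f)$, the literal for $f_i$ selects one alternative in the same way. The semantic statement follows by the same induction, since tests do not change the world. ∎

### Simulation in PDL

The *greedy path* starts at $v_0$. It continues with $v_{i+1}=l(v_i)$ if $l(v_i)\notin\{v_0,\dots,v_i\}$, and with $v_{i+1}=r(v_i)$ otherwise. It stops at *yes*.

**Lemma A.1.** *Suppose that the greedy path $v_0,\dots,v_n$ ends at yes, has no repetition, and satisfies $s(v_i)\in\{v_0,\dots,v_i\}$ for all $i<n$. Then the lazy search on $\phi_u$ marks the root open and visits $O((n+1)|\phi_u|)$ nodes.*

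*Proof.* Represent a vertex $v$ by the pair $(E,\{E,B\}\cup\Lambda_v)$. The root leads by **α**-rules to a state whose only child is the core-node for $v_0$.

Consider the core-node for $v_i$ whose HCr represents $v_0,\dots,v_i$. We show by downward induction on $i$ that it is open, that its only obligation $(E,E)$ has value $0$, and that $O((n-i+1)|\phi_u|)$ nodes are visited below it. Note that Nx makes $E$ its principal formula.

Let $i=n$. The left child contains $p_1$ and has no clash. Unfolding $B$ gives a state whose only child has the formula set $\{E,B\}$. The left child of that node leads to a state whose only diamond, $\langle b\rangle E$, is blocked. All these nodes are open. At both core-nodes the left child fulfils the only obligation, so both right children are skipped.

Let $i<n$. The left child fails at once because $\neg p_1\in\Lambda_{v_i}$. In the right child, $\pi$ is completely decomposed before $B$ is unfolded. By Lemma 4.1, the only **β**-node without an immediately failing alternative is the node $y$ for $\mathrm{put}(a,l)\cup\mathrm{put}(a,r)$. Since $B$ is still folded there, $y$ has a single obligation, the one passed down from $(E,E)$.

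Each alternative at $y$ leads to one state, with diamonds $\langle a\rangle E$ and $\langle b\rangle E$. The pair of $\langle b\rangle E$ represents $s(v_i)$, so this diamond is blocked. The pair of $\langle a\rangle E$ represents $l(v_i)$ on the left and $r(v_i)$ on the right. There are two cases.

- If $l(v_i)\notin\{v_0,\dots,v_i\}$, the left state has the core-node for $v_{i+1}$ as its only child. By induction, the left child of $y$ is open and contributes $0$. The right child is skipped.
- Otherwise the left state is an open leaf, and the left child of $y$ contributes a positive value. The right child is visited. Its state has the core-node for $v_{i+1}$ as its only child, so it is open and contributes $0$.

In both cases $y$ is open with value $0$, and this propagates to the core-node for $v_i$. The core-node for $v_{i+1}$ is entered once, and $O(|\phi_u|)$ other nodes are visited. ∎

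**Lemma A.2.** *Suppose that the greedy path enters the graph of a circuit for the first time, at $S_1$. Then it leaves that graph by $\mathrm{exit}_{\nu_N}$ after $O(N^2)$ steps and without repetition. Each vertex on the way has itself or an earlier vertex as its side successor.*

*Proof.* Let phase $i$ be the part from $S_i$ until $S_{i+1}$ or an exit is reached. We show by induction that phase $i$ visits $K_i^{\nu_i}$ and, for every $h>i$, that it visits $X_{i,h}$, and visits $P_{i,h}$ iff $\nu_i=1$.

For a constant gate the phase begins with $S_i,K_i^{\nu_i}$. Now let gate $i$ be the NAND of $j$ and $k$. The vertices $X_{j,i}$ and $X_{k,i}$ have been visited. The vertex $P_{j,i}$ has been visited iff $\nu_j=1$, and likewise for $k$. By Table 2 the phase begins as follows.

| inputs | vertices | proper side successors |
|---|---|---|
| $\nu_j=0$ | $S_i,\ P_{j,i},\ K_i^1,\ L_i,\ J_i$ | $K_j^0$ |
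| $\nu_j=1,\ \nu_k=0$ | $S_i,\ T_i,\ P_{k,i},\ L_i,\ K_i^1,\ J_i'$ | $K_k^0$ |
| $\nu_j=\nu_k=1$ | $S_i,\ T_i,\ K_i^0,\ I_i$ | $K_j^1,\ K_k^1$ |

The side successors shown were visited in phases $j$ and $k$. In all cases the next vertex is $W^{\nu_i}_{i,i+1}$.

For $h\le N$, the path from $W^1_{i,h}$ runs through $P_{i,h},X_{i,h},Y_{i,h}$ to $W^1_{i,h+1}$. The path from $W^0_{i,h}$ runs through $Y_{i,h},X_{i,h}$ to $W^0_{i,h+1}$. So the phase ends at $W^{\nu_i}_{i,N+1}$ and has the stated properties. It consists of $O(N)$ vertices, none of which was visited before. ∎

**Lemma A.3.** *If $\phi_u$ is satisfiable, then some $C_t^+$ outputs $1$.*

*Proof.* Fix a model of $\phi_u$. Call a vertex $v$ *realised* if some world satisfies $E$, $B$ and $\Lambda_v$. Thus $v_0$ is realised. We claim:

(†) From every realised vertex there is a path of left and right edges to *yes* on which every vertex before the last has a realised side successor.

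Take a world realising the vertex, and a shortest sequence of $\pi$-steps from it to a world satisfying $p_1$. All worlds in this sequence satisfy $E$ and $B$. By Lemma 4.1 they spell out a path of left and right edges, which ends at *yes*. Consider a world before the last, spelling out $v$. It has a $b$-successor that satisfies $E$ and $B$. This successor satisfies $\Lambda_{s(v)}$ by Lemma 4.1. This proves (†).

Next, in each circuit, if $K_i^c$ is realised then $\nu_i=c$. We use induction on $i$. For a constant gate, $K_i^{1-\nu_i}$ has no path to *yes*. For the NAND of $j$ and $k$ there are two cases.

- Every path from $K_i^0$ to *yes* begins with $K_i^0,I_i$. By (†), both $K_j^1$ and $K_k^1$ are realised, so $\nu_i=0$.
- Every path from $K_i^1$ to *yes* leaves $\{K_i^1,L_i\}$ through $J_i$ or $J_i'$. By (†), $K_j^0$ or $K_k^0$ is realised, so $\nu_i=1$.

Finally, apply (†) to $v_0$, and consider the vertex just before the first occurrence of *yes*. It belongs to the last gate $N$ of some circuit. Either this gate is the constant $1$, or the vertex is $J_N$ or $J_N'$. In the latter case its realised side successor shows that an input of gate $N$ is $0$. So $\nu_N=1$. ∎

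**Proof of Theorem 4.2.** If $\phi_u$ is satisfiable, $\mathcal M$ accepts $u$ by Lemma A.3.

If $\mathcal M$ accepts $u$, the first circuit with output $1$ is $C_t^+$ for $t=\lceil\log_2\tau(u)\rceil$. By Lemma A.2, the greedy path meets the assumptions of Lemma A.1 and has length $\sum_{t'\le t}O(16^{t'})=O(\tau(u)^4)$. Lemma A.1 gives the bound and shows that the root is open. So $\phi_u$ is satisfiable by Theorem 2.2. ∎

### Simulation over Fair Models

We define a *call* to a vertex $v$, relative to a stack of vertices. If $v$ is on the stack, the call returns true iff the part of the stack from $v$ onwards contains a vertex of type $\langle b\rangle$. Otherwise it pushes $v$, evaluates the right-hand side of the equation for $v$, pops $v$, and returns the result. Conjunctions and disjunctions call their left argument first, and call their right argument only if the result is still undetermined. A vertex $\langle b\rangle w$ calls $w$ and returns its result.

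**Lemma A.4.** *The fair search on $\psi_u$ marks the root open iff the call to $v_0$ with the empty stack returns true. It visits $O(|\psi_u|)$ nodes per call.*

*Proof.* Represent $v$ by the pair $(q,\{q,B'\}\cup\Lambda_v)$. The root leads to a state whose only child is the core-node for $v_0$.

In the core-node for $v$, the formula $B'$ yields $\langle\gamma;\delta\rangle q$ and the boxes $[a_0]B'$, $[a_1]B'$ and $[b]B'$. Only **α**-rules are used for the boxes, so their timing does not matter. By Lemma 4.1, and because exactly one of the three type tests is consistent, the surviving states are as follows.

- For $v=l(v)\vee r(v)$ there are two alternative states. The left has the single diamond $\langle a_0\rangle q$, whose pair represents $l(v)$. The right has the single diamond $\langle a_1\rangle q$, whose pair represents $r(v)$.
- For $v=l(v)\wedge r(v)$ there is one state with both of these diamonds.
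- For $v=\langle b\rangle l(v)$ there is one state with the single diamond $\langle b\rangle q$, whose pair represents $l(v)$.

All other alternatives fail within $O(1)$ nodes. There are no obligations, so the omissions of Definition 2.3 are exactly the omissions of right arguments in a call. The list HCr represents the stack. A loop contains a $b$-step iff it passes through a vertex of type $\langle b\rangle$. The lemma follows by induction on the calls. ∎

**Lemma A.5.** *Suppose that the start vertex of the graph of a circuit is called while no vertex of that graph is on the stack. Then the edge to $\mathrm{exit}_{\nu_N}$ is followed exactly once, and the edge to the other exit is never followed. The start vertex returns the result of the call to $\mathrm{exit}_{\nu_N}$. Outside that call, $O(N^2)$ calls are made.*

*Proof.* Define the *spine* as the concatenation of rounds $1,\dots,N$, followed by $\mathrm{exit}_{\nu_N}$. Round $i$ consists of the two lines

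$$\begin{aligned}
&A_{1,i},\ Z^{1-\nu_1}_{1,i},\ \dots,\ A_{i-1,i},\ Z^{1-\nu_{i-1}}_{i-1,i},\\
&D_{i,i+1},\ Z^{\nu_i}_{i,i+1},\ \dots,\ D_{i,N},\ Z^{\nu_i}_{i,N},\ D_{i,N+1}.
\end{aligned}$$

The spine has no repetition. In particular, $Z^d_{k,h}$ occurs in round $k$ if $d=\nu_k$, and in round $h$ otherwise. Within the rounds, the only vertices of type $\langle b\rangle$ are the last vertices of rounds $1,\dots,N-1$.

We prove the following claim. Suppose that a vertex $v$ of round $i$ is called when the named vertices of this graph on the stack are exactly its predecessors on the spine. Then $v$ calls the next vertex of the spine once, returns its result, and makes $O(1)$ other calls. As the spine has length $O(N^2)$, the lemma follows.

The claim is immediate if $v$ has type $\langle b\rangle$. For the other vertices we use three observations.

(a) A call to a predecessor of $v$ on the spine returns true if that predecessor lies in an earlier round, and false if it lies in round $i$. Hence, for $k<i$, a call to a vertex $Z^d_{k,i}$ that precedes $v$ returns true iff $d=\nu_k$.

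(b) An unnamed vertex has a unique incoming edge, so it is never called while on the stack. Calls to tt and ff return true and false in $O(1)$ steps.

(c) If each $\sigma(k,d)$ evaluates to true iff $d=\nu_k$, then $F_j^c(\sigma)$ evaluates to true iff $c=\nu_j$.

**Case 1:** $v=A_{j,i}$ with $j<i$. The conjunct $Z^{\nu_j}_{j,i}$ lies in round $j$ and is true. The other conjunct is the next vertex of the spine.

**Case 2:** $v=Z^c_{j,i}$ with $j<i$ and $c\neq\nu_j$. The first conjunct $D_{j,i+1}$ lies in round $j$ and is true. Consider a term $Z^d_{k,j}\wedge Z^d_{k,i}$ of $G^c_{j,i}$, where $k<j$. Its first conjunct lies in round $k$ or $j$, so it is true. Its second conjunct precedes $v$, so it is true iff $d=\nu_k$. By (c), $G^c_{j,i}$ is false. Therefore $v$ calls $A_{j+1,i}$, which is the next vertex of the spine, and returns its result.

**Case 3:** $v=D_{i,h}$ with $h\le N$, or $v=D_{N,N+1}$. All vertices $Z^d_{k,i}$ with $k<i$ precede $v$. By (a) and (c), $R_i^c$ is true iff $c=\nu_i$. So the disjunct for $1-\nu_i$, if evaluated, fails before its second conjunct is called. The disjunct for $\nu_i$ calls the next vertex of the spine and determines the result.

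**Case 4:** $v=Z^{\nu_i}_{i,h}$. The first conjunct $D_{i,h+1}$ is the next vertex of the spine. If it returns false, so does $v$. If it returns true, the stack has been restored and $G^{\nu_i}_{i,h}$ is evaluated.

Consider one of its terms $Z^d_{k,i}\wedge Z^d_{k,h}$, where $k<i$. The first conjunct precedes $v$ and is true iff $d=\nu_k$. The second conjunct is called only in that case, and then it lies in round $k$ and is true. By (c), $G^{\nu_i}_{i,h}$ is true. So $v$ returns true without calling $A_{i+1,h}$. ∎

**Proof of Theorem 4.3.** The only star in $\psi_u$ is that of the box $B'$, which does not occur in a test. So $\psi_u$ is eventuality-free.

Let $t=\lceil\log_2\tau(u)\rceil$. The first circuit with output $1$ is $C_t^+$ if $\mathcal M$ accepts $u$, and $C_t^-$ otherwise. Apply Lemma A.5 to each circuit up to that one. The call to $v_0$ makes $O(16^t)=O(\tau(u)^4)$ calls in all. It returns the result of tt if $\mathcal M$ accepts, and that of ff otherwise. Lemma A.4 and Proposition 2.5 complete the proof. ∎

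### Lower Bounds

Fix a formula $\phi$. The strategy turns the labels over $\mathrm{cl}(\phi)$ into a graph. An **α**- or **β**-label has one edge for each child. A state label has one edge for each diamond, leading to the label of its possibly virtual successor. Other labels have no edges. Obligations, and their passing and fulfilment along edges, depend only on labels. Every label has polynomial size.

**Definition A.6.** A set $X$ of labels *supports* a label $v$ if both of the following hold.

- (S1) If $v$ is a state, all its successors are in $X$. Otherwise, some successor of $v$ is in $X$.
- (S2) For every obligation of $v$ there is a path from $v$, with all later labels in $X$, along which the obligation is passed on and is fulfilled at the last edge.

The set $X$ is *self-supporting* if it supports each of its members. A set $U$ *refutes* $v$ if the complement of $U$ does not support $v$.

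Support is monotone in $X$, so refutation is monotone in $U$. The next lemma restates the main argument of the soundness proof in [1].

**Lemma A.7.** *The labels of the live nodes of the expanded tableau form a self-supporting set.*

*Proof.* Condition (S1) is immediate. For (S2), follow an obligation downwards, always choosing an open child that attains its value. If the value is $0$, this ends in fulfilment, because the tree is finite and blocked diamonds give positive values.

If the value is $j>0$, it ends at a blocked diamond whose virtual successor $y$ has level $j$. The obligation passes to one whose first component is the core-formula of $y$. The parent of $y$ is open and has level $j-1$, so this obligation has a value below $j$. The lemma follows by induction on $j$. ∎

A failed proper descendant of a node $x$ is *topmost* if it is visited and all nodes strictly between $x$ and it are open.

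**Lemma A.8.** *In the full or the lazy search, let $x$ be a failed node, and let $U$ be the set of labels of its topmost failed descendants. Then $U$ refutes the label of $x$.*

*Proof.* If $x$ is not a state, all its children, if any, are visited and fail. So (S1) is violated. The same holds if $x$ is a state with a visited child that fails.

Otherwise $x$ is a state, of level $h$ say, and one of its obligations $o$ passes to an obligation $o_0$ of an open child $x_0$ with value above $h$. Let $\chi$ be the eventuality of $o$. Let $Q$ consist of $(x_0,o_0)$ and all pairs $(y,o')$ obtained from it by repeatedly passing to visited open children. Since values are minima, every pair in $Q$ has a value above $h$, and hence a positive value. Consider any $(y,o')\in Q$.

Suppose that $y$ is an **α**- or **β**-node. Then no child of $y$ was skipped, and no open child fulfils $o'$. So each child either has its label in $U$ or gives a pair in $Q$.

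Suppose that $y$ is a state. If $o'$ passes to a child, that child is open and gives a pair in $Q$. Otherwise $o'$ passes to a virtual successor $y'$ of level above $h$, as $(\varphi,\chi)$, where $\varphi$ is the core-formula of $y'$. The node $y'$ lies on the branch from $x_0$ to $y$. The obligation entered $y'$ as $(\varphi,\chi)$ on its way down, so $(y',(\varphi,\chi))\in Q$.

Now take a path from the label of $x$ that passes on $o$ and whose later labels avoid $U$. By induction on its length, each later label with its obligation comes from a pair in $Q$, and no edge fulfils the obligation. So (S2) is violated. ∎

Put $U_0:=\emptyset$. Let $U_{k+1}$ be the least set that contains

- $U_k$,
- every label refuted by $U_k$, and
- every label refuted by $U_k\cup\{v\}$ for some $v\in U_{k+1}$.

**Lemma A.9.**

(a) *Every $U_k$ is disjoint from every self-supporting set.*

(b) *If the full or the lazy search visits fewer than $2^k$ nodes in the subtree of a visited failed node, then the label of that node is in $U_k$.*

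(c) *Membership in $U_k$ is decidable in space polynomial in $|\phi|+k$.*

*Proof.* (a) If a self-supporting set is disjoint from $U$, then $U$ refutes none of its members, by monotonicity. Now use induction on $k$ and on the generation of $U_{k+1}$.

(b) We use induction on the number of visited nodes in the subtree. This number is positive, so $k\ge1$. The topmost failed descendants have disjoint subtrees, so at most one of these has $2^{k-1}$ or more visited nodes. By induction, that descendant has its label in $U_k$, and the others have their labels in $U_{k-1}$. Now apply Lemma A.8.

(c) By Savitch's theorem [21], reachability in a graph whose vertices have polynomial length takes polynomial space, apart from the space for edge tests. Given a membership test for $U$, deciding whether $U$ refutes $v$ needs a test of the successors of $v$ and one reachability question per obligation. These questions concern the graph of pairs of a label and an obligation.

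Membership in $U_{k+1}$ is again a reachability question. Its sources are the labels in $U_k$ or refuted by $U_k$, and it has an edge from $v$ to $v'$ iff $U_k\cup\{v\}$ refutes $v'$. So the test for $U_{k+1}$ uses space polynomial in $|\phi|$, apart from its calls to the test for $U_k$. The recursion has depth $k$. ∎

**Proof of Theorem 4.4.** Given $u$, put $\phi:=f(u)$ and $k:=g(|u|)+1$. Let $\rho$ be the label of the root.

**Condition 1.** Accept iff $\rho\notin U_k$. This takes polynomial space by Lemma A.9(c). If $u\notin\mathcal L$, the root fails, and $\rho\in U_k$ by Lemma A.9(b). If $u\in\mathcal L$, the root is live, and $\rho\notin U_k$ by Lemmas A.7 and A.9(a).

**Conditions 2 and 3.** Let $X$ consist of $\rho$ and the labels reachable from it by the following edges. From a state, follow all edges. From any other label, follow every edge to a label outside $U_k$ under Condition 2, and only the leftmost such edge under Condition 3.

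Accept iff $X$ is self-supporting. Membership in $X$ is a reachability question, and so is (S2). Enumerating all labels therefore decides this in polynomial space.

Suppose that the algorithm accepts. By Lemma A.9(a), $\rho$ lies in no $U_j$. The tableau is finite, so the root is open by Lemma A.9(b). Hence $u\in\mathcal L$.

Conversely, let $u\in\mathcal L$, so that the root is live. Live nodes have labels outside $U_k$, by Lemmas A.7 and A.9(a). Visited failed nodes have labels in $U_k$, by Lemma A.9(b). So a visited child of a live node is live iff its label is outside $U_k$.

Under Condition 2, every node is visited. Hence $X$ is the set of labels of live nodes, which is self-supporting by Lemma A.7.

Under Condition 3, there are no obligations. At a visited live **α**- or **β**-node, the lazy search visits exactly the children up to the first open one. At a visited live state it visits all children, and the virtual successors are visited and live. Hence $X$ is the set of labels of visited live nodes. This set satisfies (S1), and (S2) is vacuous.

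In both cases the algorithm accepts.

**The converse.** Satisfiability in the modal logic K is PSPACE-hard [14]. So every language in PSPACE reduces in polynomial time to formulae $\phi$ whose programs are all atomic. These are eventuality-free. Every rule decreases the total length of the formulae in a node, so the expanded tableau has depth at most $|\phi|$. Its branching is also at most $|\phi|$. It therefore has $2^{O(|\phi|\log|\phi|)}$ nodes, and all three conditions hold. ∎
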